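# Polynomial precision of a smoothing approach for randomly perturbed programs with second-order cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the smoothing problems $P_\varepsilon$ of a mathematical program with symmetric cone complementarity constraints (SCMPCC) without any constraint qualification, after a Gaussian affine function of level $\sigma$ has been added to each constraint function. Let the cone be a product of half-lines and second-order cones, of any number and dimensions. Suppose that the constraint functions have Lipschitz Jacobians and are affine in the second-order cone components, that there are at least as many variables as equations, and that the feasible sets lie in a ball. Then, with probability at least $1-\delta$, the global optimal values of $P_\varepsilon$ and of the perturbed SCMPCC differ by at most $\delta$ once $|\varepsilon|$ is below an inverse polynomial in the dimensions, the data bounds, $1/\sigma$ and $1/\delta$. If the objective is also perturbed, the same holds for the global minimizers. Factors of rank at least three are allowed if there is one further variable for each of their dimensions. The main step shows that near-optimal points can be kept away from the vertices of the curved cones. An example shows that the Hausdorff distance between the feasible sets obeys no such bound.

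*2020 Mathematics Subject Classification.* Primary: 90C33, 90C31; Secondary: 90C26, 68Q87.

*Key words and phrases.* Second-order cone complementarity constraints, smoothing approach, smoothed analysis, strict complementarity, global optimal value.

## 1. Introduction

We study the problem

$$
\text{(SCMPCC)}\qquad \min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad g(z)\le0,\ \ h(z)=0,\ \ \mathcal K\ni G(z)\perp H(z)\in\mathcal K .
$$

Here $g$ and $h$ take values in $\mathbb R^q$ and $\mathbb R^p$, and $\mathcal K$ is the cone of squares of an $m$-dimensional Euclidean Jordan algebra $\mathbb V$ with identity $e$. The smoothing problem $P_\varepsilon$ replaces the complementarity constraint by

$$
\Phi_\varepsilon(z):=G(z)+H(z)-\sqrt{(G(z)-H(z))^2+\varepsilon^2e}=0 .
$$

Its feasible set is $\mathcal F_\varepsilon$, its optimal value is $\kappa(\varepsilon)$, and $P_0$ is SCMPCC itself.

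Smoothing was analyzed in [4] for the orthant, in [15] for second-order cones, and in [13, 16] for symmetric cones. Zhang, Zhang and Wu [16] proved that the Hausdorff distance between $\mathcal F_\varepsilon$ and $\mathcal F_0$, and hence $|\kappa(\varepsilon)-\kappa(0)|$, is $O(|\varepsilon|)$. They assume compactness and a linear independence constraint qualification (SCMPCC-LICQ) at every feasible point.

This leaves open how small $\varepsilon$ has to be. In the worst case, points of a nonconvex program with doubly exponentially small infeasibility can beat the optimal value by a constant [3]. The usual response is that the constraint qualification is generic [11], but genericity gives no constants.

Smoothed analysis [12] makes genericity quantitative. It gives polynomial bounds for linear programs [6] and for binary programs with random inequality constraints [2]. General nonlinear results control all singular points at once. Their bounds involve the degree of a discriminant [5], a covering number [14], or the number of polynomials that may be tested [7], and these can be exponential for complementarity constraints.

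The question is therefore whether an inverse polynomial $\varepsilon$ suffices after a small random perturbation. We prove that it does for products of half-lines and second-order cones. We assume that $G$ and $H$ are affine in the second-order cone components, which slack variables achieve, and that $n\ge p+m$, which SCMPCC-LICQ itself requires. With high probability:

- a fixed bounded set that contains an almost feasible point lies near a feasible point at which SCMPCC-LICQ holds with an inverse polynomial modulus (Theorem 4.2);
- if the feasible sets lie in a given ball, the optimal values agree to within $\delta$ at an inverse polynomial $\varepsilon$, and so do the global minimizers when the objective is also perturbed (Theorems 4.4 and 4.5).

These statements concern the perturbed problem, and their exponents are large absolute constants. For a general symmetric cone we prove them only when $n\ge p+m+m_*$, where $m_*$ is the total dimension of the simple factors of rank at least three. They cannot be derived from a Hausdorff estimate (Proposition 4.3).

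The main difficulty comes from the curvature of the cones. A scalar pair can be moved away from its corner by translating the data in a fixed direction, as in the loser gap of [2]. Near the vertex of a second-order cone, the admissible direction depends on the unknown solution. We instead flatten the complementarity set near the vertex, one coordinate at a time. Each step uses a second moment estimate based on Kaufman's proof [9] of Marstrand's projection theorem.

Section 2 collects preliminaries. Section 3 treats strict complementarity and regularity under random perturbations. Section 4 applies the results to $P_\varepsilon$.

We write $B_R$ for the closed ball of radius $R$ about the origin, $B(z,r)$ for an open ball, $\mathcal JF$ for a Jacobian, and $s_k(J)$ for the $k$-th largest singular value. The parameter $\Lambda$ always exceeds a sufficiently large absolute constant. The notation $a\lesssim b$ means $a\le\Lambda^cb$ for an absolute constant $c$. Constants in $O(\cdot)$ and $\asymp$ are absolute.

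## 2. Preliminaries

### 2.1. Background in analysis and probability

We use the inverse function theorem in the following form.

**Lemma 2.1.** *Let $\Psi:B(\bar z,r)\to\mathbb R^k$ have an $L$-Lipschitz Jacobian, with $s_k(\mathcal J\Psi(\bar z))\ge\mu>0$ and $r\le\mu/(2L)$. Then $s_k(\mathcal J\Psi)\ge\mu/2$ on the ball. Moreover, $\Psi$ has a $C^1$ right inverse $\zeta$ on $B(\Psi(\bar z),\mu r/2)$ such that $\zeta(\Psi(\bar z))=\bar z$, $\|\mathcal J\zeta\|\le2/\mu$, and $\mathcal J\zeta$ is $8L/\mu^3$-Lipschitz.*

*Proof.* The Jacobian stays within $\mu/2$ of its value at $\bar z$. Restrict $\Psi$ to $\bar z$ plus the row space of $\mathcal J\Psi(\bar z)$ and apply the contraction principle. ∎

A *Gaussian affine map of level $\sigma$* is a map $z\mapsto Az+b$ whose coefficients in orthonormal coordinates are independent $N(0,\sigma^2)$ variables. The *coefficient norm* of an affine map is the Frobenius norm of $(A,b)$. For a Gaussian affine map from $\mathbb R^n$ to $\mathbb R^k$, its mean is at most $\sigma\sqrt{k(n+1)}$.

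If $E\sim N(0,\sigma^2I)$, then for every vector $w$ and every Borel set $\mathcal A$,

$$
|\mathbb P(E+w\in\mathcal A)-\mathbb P(E\in\mathcal A)|\le\|w\|/\sigma. \tag{1}
$$

**Lemma 2.2.** *Let $E\sim N(0,\sigma^2I)$ and $0<t\le1$. Suppose that $E\in\mathcal A$ implies $E+sw\in\mathcal A'$ for all $s\in[t,1]$. Then $\mathbb P(\mathcal A\setminus\mathcal A')\le t(1+\|w\|/\sigma)$.*

*Proof.* Assume $w\ne0$ and condition on the component of $E$ orthogonal to $w$. On the resulting line, no two parameters of points of $\mathcal A\setminus\mathcal A'$ differ by a number in $[t,1]$. These parameters therefore have measure at most $t$ in each unit interval. The parameter has law $N(0,\sigma^2/\|w\|^2)$, and the maxima of its density on the intervals $[j,j+1]$ sum to at most $1+\|w\|/\sigma$. ∎

### 2.2. Euclidean Jordan algebras

We refer to [8] for the basic theory and use the trace inner product. The algebra is an orthogonal sum of simple factors. A factor of rank one gives a half-line, and a factor of rank two gives a second-order cone.

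For a spectral decomposition $\xi=\sum\lambda_ic_i$, put

$$
|\xi|=\sum|\lambda_i|c_i,\qquad \xi_\pm=(|\xi|\pm\xi)/2,\qquad \mu(\xi)=\min_i|\lambda_i| .
$$

The maps $|\cdot|$ and $\mu$ are $1$-Lipschitz. The complementary pairs are exactly the pairs $(\xi_+,\xi_-)$, and strict complementarity means $\mu(\xi)>0$. Comparing eigenvalues gives

$$
\big\|\sqrt{\xi^2+\varepsilon^2e}-|\xi|\big\|\le\sqrt m\,|\varepsilon|. \tag{2}
$$

Where $\mu(\xi)>0$, the map $|\cdot|$ is smooth. Differentiating $|\xi|^2=\xi^2$ shows that its Jacobian is $\mathcal L(|\xi|)^{-1}\mathcal L(\xi)$, where $\mathcal L(x)y=x\circ y$. Differentiating again bounds its second derivative by $2/\mu(\xi)$.

In rank two, $\mathcal Rx=\operatorname{tr}(x)e-x$ is a linear isometry that exchanges the two elements of every Jordan frame.

## 3. Strict complementarity and regularity under random perturbations

### 3.1. Strict complementarity

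The first lemma says that a random equation with many well spread approximate solutions remains approximately solvable after a small change of the equation. The change may be far larger than the tolerance.

**Lemma 3.1.** *Let $n\le\Lambda$ and $1/\Lambda\le\sigma\le2$. Put $T=\Lambda^{-5}$, $K=\lceil\Lambda^{29}\rceil$ and $\gamma=T/K$, and let $\exp(-\Lambda)\le\rho\le\gamma$. Suppose that*

- *$Y_0,\dots,Y_{K-1}\subset B_\Lambda$, and $v$ is an affine function of coefficient norm at most $\Lambda$ with $|v-l\gamma|\le\gamma/4$ on $Y_l$;*
- *$\varphi$ and $\psi$ are real functions on $\bigcup Y_l$ with $|\varphi-\psi|\le\gamma$, and $\varphi$ is $\Lambda$-Lipschitz on each $Y_l$.*

*Let $\Gamma$ be a real Gaussian affine map of level $\sigma$. Outside an event of probability $1/\Lambda$, the following holds. If at least $K/\Lambda$ of the sets $Y_l$ contain a point with $|\varphi+\Gamma|<\rho$, then some $Y_l$ contains a point with $|\psi+\Gamma|<\rho$.*

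*Proof.* Put $\eta=\Lambda^{-15}$ and $M=\lceil\Lambda^{-3}\eta/\rho\rceil$. Then $\Lambda^{-3}\eta\le M\rho\le2\Lambda^{-3}\eta$ and $\log M\le\Lambda$. Replace $\Gamma$ by

$$
\Gamma(z)=\Gamma_0(z)+\langle a,z\rangle+b+c\,v(z),
$$

where $\Gamma_0$ is Gaussian of level $\sigma$, $a$ is uniform on $[-\eta\Lambda^{-2},\eta\Lambda^{-2}]^n$, $b$ and $c$ are uniform on $[0,T]$, and all four are independent. By (1), this changes probabilities by $O(\Lambda^{-3})$. Outside probability $O(\Lambda^{-3})$, the map $\Gamma_0$ is $\Lambda^2$-Lipschitz. Fix such a $\Gamma_0$. Then $\varphi+\Gamma$ is $2\Lambda^2$-Lipschitz on each $Y_l$.

For $j\in\mathbb Z$, define the cell

$$
Y_{lj}=\{z\in Y_l:\ j\eta\le\varphi(z)+\Gamma_0(z)<(j+1)\eta\}.
$$

On this cell,

$$
\varphi+\Gamma\ \text{ and }\ \psi+\Gamma\ \text{ are within }2\eta\text{ of }\ j\eta+b+cl\gamma. \tag{3}
$$

Only cells with $|j\eta|\le3T$ can contain a point with $|\varphi+\Gamma|<\rho$. We discard the others, which leaves at most $7T/\eta$ cells for each $l$. Call a cell *heavy* if it contains points $z_1,\dots,z_M$ with

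$$
\|z_s-z_{s'}\|\ge|s-s'|\rho/(2\Lambda^2). \tag{4}
$$

Fix such points in every heavy cell, and call the other cells *light*.

*Light cells.* The values of $\varphi+\Gamma$ on a light cell contain no $\rho$-separated set of size $M$, since ordering such a set would give (4). Hence, for fixed $a$ and $c$, the values of $b$ for which the cell contains a point with $|\varphi+\Gamma|<\rho$ have measure at most $4M\rho$. For each $l$, some light cell contains such a point with probability at most $56\Lambda^{-3}$. By Markov's inequality, this happens for $K/(2\Lambda)$ or more indices $l$ with probability $O(\Lambda^{-2})$.

*Heavy cells.* Let $k_r=\mathbf 1_{(-r,r)}/(2r)$ and

$$
W_{lj}=\frac\eta M\sum_{s=1}^Mk_\rho\big(\psi(z_s)+\Gamma(z_s)\big),\qquad W_l=\sum_{j:\ Y_{lj}\text{ heavy}}W_{lj}.
$$

Define $\overline W_l$ in the same way with $k_{5\eta}$ in place of $k_\rho$, and put $D_l=W_l-\overline W_l$. By (3), for any $a,b,c$ and $l$, at most $15$ cells contain a point with $|\psi+\Gamma|\le5\eta$. In particular, $\overline W_l\le3/2$.

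If a heavy cell of $Y_l$ contains a point with $|\varphi+\Gamma|<\rho$, then (3) gives $\overline W_l\ge1/10$. If no point satisfies $|\psi+\Gamma|<\rho$, then every $W_l$ vanishes. Outside the events already excluded, failure of the lemma therefore implies

$$
\Big|\sum_lD_l\Big|\ge K/(20\Lambda). \tag{5}
$$

*Diagonal terms.* For $s\ne s'$, (4) and the randomness of $a$ show that the values of $\psi+\Gamma$ at $z_s$ and $z_{s'}$ differ by less than $2\rho$ with probability at most $\Lambda^5/(\eta|s-s'|)$. Integrating first in $b$, we get

$$
\mathbb EW_{lj}^2\le\frac{\eta^2}{2M^2\rho T}\Big(M+\sum_{s\ne s'}\frac{\Lambda^5}{\eta|s-s'|}\Big)=O(\Lambda^9/T).
$$

Since $W_l^2\le15\sum_jW_{lj}^2$, it follows that $\mathbb ED_l^2=O(\Lambda^9/\eta)=O(\Lambda^{24})$.

*Off-diagonal terms.* Let $\omega=k_\rho-k_{5\eta}$. Then $\int|\omega|\le2$, and $\omega$ has a primitive that is bounded by $1$ and vanishes outside $(-5\eta,5\eta)$.

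Fix $a$, indices $l\ne l'$, and a chosen point $z\in Y_l$. Replace the variable $b$ by $x=\psi(z)+\Gamma(z)$. For fixed $x$, the variable $c$ runs over an interval. For each chosen $z'\in Y_{l'}$, the function $\psi(z')+\Gamma(z')$ is then affine in $c$, with slope $v(z')-v(z)$ of modulus at least $|l-l'|\gamma/2$.

Integrate $D_{l'}$ over this interval using the primitive. At each endpoint the contributing points have total weight at most $15\eta$, so

$$
\Big|\int D_{l'}\,dc\Big|\le\frac{60\eta}{|l-l'|\gamma}.
$$

The chosen points of $Y_l$ have total weight at most $7T$. Multiplying by $\omega(x)$, integrating in $x$, and summing over $z$ gives

$$
|\mathbb ED_lD_{l'}|\le\frac{840\,\eta K}{T^2|l-l'|}.
$$

Altogether, $\mathbb E(\sum_lD_l)^2=O(K^2\Lambda^{-5}\log\Lambda)$. Thus (5) has probability $O(\Lambda^{-3}\log\Lambda)$, and the total failure probability is $O(\Lambda^{-2})\le1/\Lambda$. ∎

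For the rest of this subsection, let $n,m\le\Lambda$ and $1/\Lambda\le\sigma\le1$, and let $X\subset B_\Lambda$ be an arbitrary set. The maps $G,H$ are obtained from $G^0,H^0$ by adding independent Gaussian affine maps of level $\sigma$. Put

$$
S=G+H,\qquad \xi=G-H,\qquad\text{so that}\qquad \Phi_0=S-|\xi|.
$$

The perturbations of $S$ and $\xi$ are independent and have level $\sqrt2\sigma$. The next lemma replaces the curved set $S=|\xi|$ near the vertex by the flat set $S=\xi$.

**Lemma 3.2.** *Let $G^0,H^0$ be affine with coefficient norms at most $\Lambda$. There is $\theta_1\in(0,1)$, depending only on $\Lambda$ and satisfying $\theta_1\gtrsim1$, with the following property. For $\exp(-\Lambda)\le\rho\le\theta_1$, outside an event of probability $\Lambda^{-2}$: if some $z\in X$ has $\|\xi(z)\|<\theta_1$ and $\|\Phi_0(z)\|<\rho$, then some $z\in X$ has*

$$
\|\xi(z)\|<\Lambda^{-10},\qquad \|S(z)-\xi(z)\|<\Lambda\rho .
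$$

*Proof.* Take $T,K,\gamma$ from Lemma 3.1 with $\Lambda'=\Lambda^6$ in place of $\Lambda$, and set $\theta_1=\gamma/8$. Use coordinates in an orthonormal basis $u_1,\dots,u_m$ of $\mathbb V$. Put $\chi(\xi)=|\xi|-\xi$ and

$$
Z_i=\{\gamma(l_1u_1+\dots+l_iu_i):\ l_1,\dots,l_i\in\{0,\dots,K-1\}\},\qquad Z_0=\{0\}.
$$

Let $\mathcal A_i$ be the event that some $z\in X$ and $u\in Z_i$ satisfy $\|\xi(z)-u\|<\theta_1$ and

$$
\begin{aligned}
|S_j(z)-\xi_j(z)|&<\rho&&(j\le i),\\
|S_j(z)-\xi_j(z)-\chi_j(\xi(z)-u)|&<\rho&&(j>i).
\end{aligned}\tag{6}
$$

The hypothesis implies $\mathcal A_0$, and $\mathcal A_m$ implies the conclusion. It suffices to show that $\mathbb P(\mathcal A_{i-1}\setminus\mathcal A_i)=O(\Lambda^{-5})$.

Let $E$ be the vector of random coefficients of $(S,\xi)$. Let $w$ be the vector that increases the constant terms of both $S_i$ and $\xi_i$ by $\gamma$. Let $\mathcal B$ consist of those $E\in\mathcal A_{i-1}$ for which fewer than $K/\Lambda'$ of the points $E-lw$, $0\le l<K$, belong to $\mathcal A_{i-1}$.

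For every $E$, fewer than $K/\Lambda'$ of these points belong to $\mathcal B$. To see this, apply the definition of $\mathcal B$ to the first one that does. Averaging over $l$ and using (1), we obtain $\mathbb P(\mathcal B)\le1/\Lambda'+T/\sigma$.

Now condition on all coefficients except those of $S_i$. Outside probability $O(\Lambda^{-5})$, the coefficient norm of $\xi$ is at most $\Lambda'/4$. Let $Y_l$ be the set of $z\in X$ for which some $u\in Z_{i-1}+l\gamma u_i$ satisfies $\|\xi(z)-u\|<\theta_1$ and the conditions (6) with $j\ne i$. This $u$ is unique. Define

$$
v=\xi_i,\qquad \psi=G^0_i+H^0_i-\xi_i,\qquad \varphi=\psi-\chi_i(\xi-u).
$$

On $Y_l$ we have $|v-l\gamma|<\theta_1$ and $|\varphi-\psi|\le2\theta_1$. The function $\chi_i(\xi-u)$ is $2$-Lipschitz in $\xi$ on each ball $B(u,\theta_1)$. It is also $2$-Lipschitz on their union, because distinct balls are at least $6\theta_1$ apart. Hence $\varphi$ is $\Lambda'$-Lipschitz.

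Let $\Gamma$ be the perturbation of $S_i$. The set $Y_l$ contains a point with $|\varphi+\Gamma|<\rho$ exactly when $E-lw\in\mathcal A_{i-1}$. A point of any $Y_l$ with $|\psi+\Gamma|<\rho$ gives $\mathcal A_i$. Lemma 3.1 bounds the remaining failure probability by $1/\Lambda'$. ∎

Away from the vertex, affine changes of the data are enough.

**Theorem 3.3.** *Let $\mathbb V$ be simple of rank one or two. In rank two, let $G^0,H^0$ be affine with coefficient norms at most $\Lambda$. There is $\theta\le\Lambda^{-5}$, depending only on $\Lambda$ and satisfying $\theta\gtrsim1$, with the following property. For $\exp(-\Lambda)\le\rho\le\theta$, outside an event of probability $1/\Lambda$: if some $z\in X$ has $\|\Phi_0(z)\|<\rho$, then some $z\in X$ has*

$$
\|\Phi_0(z)\|<\Lambda\rho,\qquad \mu(\xi(z))>\theta. \tag{7}
$$

*Proof.* Put $t=\Lambda^{-5}$ and $\theta=t\theta_1/4$. We split the hypothesis into five events according to the position of $\xi(z)$. For each, we find a translation of the data that gives (7) for all $s\in[t,1]$. Lemma 2.2 then bounds the corresponding failure probability by $O(\Lambda^{-3})$.

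If $\xi(z)\in\mathcal K$, replace $G$ by $G+se$. This leaves $\Phi_0(z)$ unchanged and gives $\mu(\xi(z))\ge s$. If $-\xi(z)\in\mathcal K$, replace $H$ by $H+se$. These two cases cover rank one.

Otherwise $\xi(z)=\alpha c-\beta c'$ for a Jordan frame $\{c,c'\}$ and $\alpha,\beta>0$. With $r=\Phi_0(z)/2$, we have $G(z)=\alpha c+r$ and $H(z)=\beta c'+r$.

Suppose that $\beta\ge\theta_1/2$, and replace $G$ by $G+s\mathcal RH$. Conditionally on $H$, this translates the coefficients of $G$ along a fixed vector, whose norm has mean $O(\Lambda)$. The new value of $G$ at $z$ is

$$
(\alpha+s\beta)c+r+s\mathcal Rr .
$$

Hence the new data satisfy $\|\Phi_0(z)\|\le4\|r\|<2\rho$ and $\mu(\xi(z))\ge s\beta-\rho/2>\theta$. The case $\alpha\ge\theta_1/2$ is symmetric.

In the last case, $\|\xi(z)\|<\theta_1$. Outside probability $\Lambda^{-2}$, Lemma 3.2 gives a point of $X$ with $\|\xi\|<\Lambda^{-10}$ and $\|S-\xi\|<\Lambda\rho$. Replace $G$ by $G+se$. All eigenvalues of $\xi$ at this point now exceed $\theta$, so $\Phi_0=S-\xi$ there and (7) holds. ∎

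The margin $\theta$ does not depend on the tolerance $\rho$. We can therefore choose $\rho$ much smaller than the radius of curvature of the complementarity set at the point found.

### 3.2. Regular zeros

It remains to pass from approximate to exact zeros of smooth equations. We need this auxiliary step for an arbitrary family of maps, and begin with one variable.

**Lemma 3.4.** *Let $\mathcal G$ be a family of $C^1$ functions. Each is defined on a closed interval of length $2\ell$ in $[-2\Lambda,2\Lambda]$ and has an $L$-Lipschitz derivative, where $L\ge1$. Let $a,b$ be independent $N(0,\sigma^2)$ variables. Suppose $0<\rho\le\Delta\le\sigma$, $2\sqrt\Delta\le\ell\le1$ and $0<\alpha\le\sqrt\Delta$. Outside an event of probability*

$$
\frac{8(\rho+\alpha\ell)}{\Delta}+\frac{50\Lambda^2\sqrt{L\Delta}}{\sigma\ell},
$$

*the following holds. If one of the functions $\varphi(s)+as+b$, $\varphi\in\mathcal G$, takes a value in $(-\rho,\rho)$, then one of them has an interior zero at which its derivative exceeds $\alpha$ in modulus.*

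*Proof.* Call such a zero regular. Suppose there is none, and consider a function with a value in $(-\rho,\rho)$.

First suppose that its oscillation exceeds $\Delta$. Fix $a$, and let $Z$ be the set of $b$ for which no regular zero exists. The range of $-\varphi(s)-as$ contains an interval of length $\Delta$ whose $\rho$-neighborhood $U$ contains $b$. The image of $\{|\varphi'+a|\le\alpha\}$ has measure at most $2\alpha\ell$. Hence $|U\cap Z|\le2(\rho+\alpha\ell)$.

Any such $U$ that meets $[j\Delta,(j+1)\Delta]$ contains an endpoint of this interval. The traces of those containing the same endpoint are nested. So the values of $b$ in this case have measure at most $4(\rho+\alpha\ell)$ in each such interval. The maxima of the density of $b$ on these intervals sum to at most $2/\Delta$, which gives the first term.

Now suppose that the oscillation is at most $\Delta$. Then for some $x\in\ell\mathbb Z$, the domain of $\varphi$ contains $[x-\ell/2,x+\ell/2]$ and $|\varphi(x)+ax+b|<2\Delta$. Fix $x$, condition on $ax+b$, and choose any $\varphi$ with these two properties.

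If $|\varphi'(x)+a|\ge4\sqrt{L\Delta}$, the derivative has modulus at least $3\sqrt{L\Delta}$ within distance $\sqrt{\Delta/L}$ of $x$. This produces a regular zero. The conditional standard deviation of $a$ is at least $\sigma/(3\Lambda)$, so the opposite inequality has probability at most $10\Lambda\sqrt{L\Delta}/\sigma$. There are at most $5\Lambda/\ell$ choices of $x$. ∎

**Proposition 3.5.** *There is an absolute constant $C_1$ with the following property. Let $1\le k\le n\le\Lambda$, $1/\Lambda\le\sigma\le1$ and $\tau=\Lambda^{-C_1}$. Consider any family of $C^1$ maps $F:B(z_F,1/\Lambda)\to\mathbb R^k$, $z_F\in B_\Lambda$, whose Jacobians have norm and Lipschitz constant at most $\Lambda$. Put $F^\sharp(z)=F(z)+Az+b$ for one Gaussian affine map of level $\sigma$.*

*Outside an event of probability $1/\Lambda$: if $\|F^\sharp(z_F)\|<\tau$ for some member, then for some member $F^\sharp$ has a zero $z$ with $s_k(\mathcal JF^\sharp(z))>\tau$.*

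*Proof.* The hypothesis and the conclusion are open conditions on $(A,b)$. By Lindelöf's theorem we may assume that the family is countable. The events below are then formed from projections of Borel sets, and are measurable.

Let $t=\Lambda^{-C_0}$, where the absolute constant $C_0$ is large compared with the exponents hidden in $\lesssim$ below. Put $\tau=t^{23}$ and $\nu=t^9$. Assume the hypothesis, and assume $\|A\|\le\Lambda^2$, which fails with probability at most $\Lambda^{-2}$.

*Step 1: at most one small singular value.* We show that, outside probability $\lesssim t$, there are $F$ and $\bar z$ with

$$
\|\bar z-z_F\|<2t^{14},\qquad \|F^\sharp(\bar z)\|<2\tau,\qquad s_{k-1}(\mathcal JF^\sharp(\bar z))\ge\nu. \tag{8}
$$

Conditions on $s_{k-1}$ are void if $k=1$, so let $k\ge2$. For integers $0\le i\le1/t$, put

$$
\mathcal N_i=\{(F,z):\ \|z-z_F\|<(i+1)t^{15},\ \|F^\sharp(z)\|<(1+it)\tau\}.
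$$

Let $D(J)=\det(JJ^T+\nu^2I)$, and let $M_i$ be the supremum of $D(\mathcal JF^\sharp(z))$ over $\mathcal N_i$. These numbers are nondecreasing and lie in $[\nu^{2k},(5\Lambda^4)^k]$. Hence $M_{i+1}\le2M_i$ for some $i$. Choose $(F,z)\in\mathcal N_i$ whose Jacobian $J$ has $D(J)>M_i/2$. If $s_{k-1}(J)\ge\nu$, then (8) holds.

Otherwise, take a unit vector $v$ with $\|Jv\|<\nu$ and an index $j$ with $|v_j|\ge n^{-1/2}$. Move $z$ along $v$, by at most $\sqrt n\,t^{16}$, to a point $z'$ with $z'_j=x\in t^{16}\mathbb Z$. The residual changes by $\lesssim t^{25}$, so $(F,z')\in\mathcal N_{i+1}$.

The new Jacobian $J'$ satisfies $\|J'-J\|\lesssim t^{16}$. Thus $\|J'v\|<2\nu$ and $s_{k-1}(J')<2\nu$. Since $s\mapsto\log(s^2+\nu^2)$ is $1/\nu$-Lipschitz, we also have $D(J')\ge D(J)/2>M_{i+1}/8$.

Let a subscript $-$ denote deletion of column $j$. The determinant formula for a rank-one update and the Cauchy–Schwarz inequality give

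$$
\frac{D(J'_-)}{D(J')}=\nu^2\big[(J'^TJ'+\nu^2I)^{-1}\big]_{jj}\ge\frac{\nu^2v_j^2}{\|J'v\|^2+\nu^2}\ge\frac1{5n}.
$$

Call $(F,y)\in\mathcal N_{i+1}$ admissible if $y_j=x$ and $s_{k-1}(\mathcal JF^\sharp(y)_-)<2\nu$. Let $M'$ be the supremum of $D(\mathcal JF^\sharp(y)_-)$ over admissible pairs. We have shown that

$$
\text{admissible pairs exist, and}\quad M_{i+1}\le40nM'. \tag{9}
$$

Fix $(i,j,x)$. Condition on $b+xA_j$ and on all columns of $A$ other than the column $A_j$. These determine the admissible pairs and $M'$, while $A_j$ remains Gaussian with covariance $\sigma^2I/(1+x^2)$.

Choose an admissible pair with $D(J_-)>M'/2$, where $J$ now denotes its Jacobian. If (9) holds, the $j$-th column $J_j$ satisfies

$$
1+J_j^T(J_-J_-^T+\nu^2I)^{-1}J_j=\frac{D(J)}{D(J_-)}\le80n .
$$

The matrix $J_-J_-^T$ has two eigenvalues below $4\nu^2$. So the projection of $J_j$ onto a fixed plane has norm at most $20\sqrt n\,\nu$, which has conditional probability $\lesssim\nu^2=t^{18}$. There are $\lesssim t^{-17}$ triples $(i,j,x)$. This proves the claim.

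*Step 2: reduction to a curve.* Assume (8), and put $J=\mathcal JF^\sharp(\bar z)$. If $s_k(J)\ge\nu$, Lemma 2.1 gives the required zero.

Otherwise, let $\lambda$ be a unit left singular vector for $s_k(J)$, and choose $i$ with $|\lambda_i|\ge k^{-1/2}$. Let a hat denote deletion of row $i$. A unit vector $y$ with $y_i=0$ has $\langle y,\lambda\rangle^2\le1-1/k$. Hence $s_{k-1}(\hat J)\ge\nu/\sqrt k$.

Choose a unit vector $v\in\ker\hat J$ and an index $j$ with $|v_j|\ge n^{-1/2}$. The map $\Psi(z)=(\hat F^\sharp(z)/\nu,\ z_j)$ has $s_k(\mathcal J\Psi(\bar z))\gtrsim1$, and its Jacobian is $\Lambda/\nu$-Lipschitz. With $\ell=t^{10}$, Lemma 2.1 gives a curve $\gamma(s)=\zeta(0,s)$, $|s-\bar z_j|\le\ell$, in the domain of $F$ such that

$$
\gamma_j(s)=s,\qquad \hat F^\sharp(\gamma)=0,\qquad \|\gamma'\|\lesssim1,\qquad s_{k-1}(\mathcal J\hat F^\sharp(\gamma))\gtrsim\nu. \tag{10}
$$

Also, $\gamma'$ has Lipschitz constant $\lesssim1/\nu$, and $\|\gamma(\bar z_j)-\bar z\|\lesssim\tau/\nu$.

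Along the curve, $F_i^\sharp=\lambda^TF^\sharp/\lambda_i$ and $\|\lambda^T\mathcal JF^\sharp\|\lesssim\nu$. Taylor's formula for $\lambda^TF^\sharp$ gives $|F_i^\sharp(\gamma(\bar z_j))|\lesssim\tau$. The product rule shows that

$$
(F^\sharp_i\circ\gamma)'=\lambda^T\mathcal JF^\sharp(\gamma)\gamma'/\lambda_i\quad\text{has Lipschitz constant}\ \lesssim1. \tag{11}
$$

*Step 3: the last equation.* Fix $(i,j)$, and condition on everything except $A_{ij}$ and $b_i$. Consider all members $F$ and all $C^1$ curves on intervals of length $2\ell$ that satisfy (10) and (11), with the constants just obtained. This collection does not depend on $(A_{ij},b_i)$. For each of its curves,

$$
F_i^\sharp(\gamma(s))=\varphi(s)+A_{ij}s+b_i
$$

with $\varphi$ independent of $(A_{ij},b_i)$.

Apply Lemma 3.4 with $\rho\lesssim t^{23}$, $\Delta=t^{22}$, $\alpha=t^{13}$ and $L\lesssim1$. Outside probability $\lesssim t$, also after summing over $(i,j)$, we obtain a zero $z=\gamma(s)$ of some $F^\sharp$. At this zero, only the $i$-th entry of $\mathcal JF^\sharp(z)\gamma'(s)$ is nonzero, and it exceeds $t^{13}$ in modulus.

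To solve $\mathcal JF^\sharp(z)d=y$, first solve the rows other than $i$ using (10), and then add a multiple of $\gamma'(s)$. The result has $\|d\|\lesssim t^{-22}\|y\|$. Thus $s_k(\mathcal JF^\sharp(z))>t^{23}=\tau$. For large $C_0$, the total failure probability is at most $1/\Lambda$. ∎

## 4. Smoothing approximation approach

Write $\mathbb V=\mathbb V'\times\mathbb V_*$, where $\mathbb V'$ collects the simple factors of rank at most two. Put $m_*=\dim\mathbb V_*$. Primes and stars denote the corresponding components.

**Assumption 4.1.** Let $R,L\ge1$ and $0<\sigma\le1$.

(a) On $B_{R+1}$, the function $f$ is $L$-Lipschitz and $\Theta^0=(g^0,h^0,G^0,H^0)$ is $C^1$. The quantities $\|\Theta^0(0)\|$, $\|\mathcal J\Theta^0\|$ and the Lipschitz constant of $\mathcal J\Theta^0$ are at most $L$.

(b) The components of $G^0$ and $H^0$ in the factors of rank two are affine.

(c) $n\ge p+m+m_*$.

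(d) $(g,h,G,H)$ is $\Theta^0$ plus a Gaussian affine map of level $\sigma$.

Introducing slack variables before the perturbation achieves (b). It increases $n$ and $p$ equally, so it preserves (c).

We regard $\mathcal F_\varepsilon$ as a subset of $B_{R+1}$, and put

$$
N=n+q+R+L+1/\sigma,\qquad
\operatorname{res}(z)=\max\{g_1(z),\dots,g_q(z),\|h(z)\|,\|\Phi_0(z)\|\}.
$$

In each theorem below, $C$ is a sufficiently large absolute constant.

### 4.1. Convergence of $\mathcal F_\varepsilon$

**Theorem 4.2.** *Let Assumption 4.1 hold, and fix $X\subset B_R$. Let $0<\delta<1$ and $\tau=(\delta/N)^C$. With probability at least $1-\delta$, the following holds. If $\operatorname{res}(z)<\tau$ for some $z\in X$, then there are points $z_\varepsilon\in\mathcal F_\varepsilon$, for all $|\varepsilon|\le\tau$, with*

$$
\operatorname{dist}(z_\varepsilon,X)\le\delta,\qquad \|z_\varepsilon-z_0\|\le|\varepsilon|/\tau .
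$$

*At $z_0$, we have $g<-\tau$ and $\mu(G'-H')>\tau$, and the Jacobian of $(h,\Phi_0',G_*,H_*)$ is onto with smallest singular value greater than $\tau$. In particular, SCMPCC-LICQ holds at $z_0$.*

*Proof.* Let $\Lambda$ be a large absolute power of $N/\delta$, and take $\theta$ from Theorem 3.3. Put

$$
\Lambda_1=\Lambda^3/\theta,\qquad \tau_1=\Lambda_1^{-C_1},\qquad \rho=\tau_1/\Lambda^2 .
$$

Since $\rho\gtrsim1$, we have $\exp(-\Lambda)\le\rho\le\theta$. Suppose that some $z\in X$ has $\operatorname{res}(z)<\rho$.

*Margins.* We strengthen the conditions on this point, one inequality or one simple factor of $\mathbb V'$ at a time. At each step, condition on the perturbations of all other constraints. Replace $X$ by its subset on which their current conditions hold.

For an inequality, Lemma 2.2 with $t=2\theta$ replaces $g_i<\rho$ by $g_i<-\theta$. For a simple factor, Theorem 3.3 gives (7) in that factor. Outside probability $(q+m)/\Lambda$, we obtain $\bar z\in X$ with

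$$
g(\bar z)<-\theta,\qquad \mu(\xi'(\bar z))>\theta, \tag{12}
$$

$$
\|h(\bar z)\|<\rho,\qquad \|\Phi_0'(\bar z)\|<\sqrt m\,\Lambda\rho,\qquad \|(\Phi_0)_*(\bar z)\|<\rho. \tag{13}
$$

*An exact feasible point.* Condition on the perturbations of $g$ and $\xi'$. Outside probability $\delta/3$, both maps are $\Lambda$-Lipschitz. For every $\bar z\in X$ satisfying (12), we then have $g<-\theta/2$ and $\mu(\xi')>\theta/2$ on $B(\bar z,2/\Lambda_1)$.

For each such $\bar z$ and each complementary pair $(x,y)$ in $\mathbb V_*$, define on this ball

$$
F(z)=\Big(h^0(z),\ \frac{(G^0+H^0)'(z)-|\xi'(z)|}{\sqrt2},\ G^0_*(z)-x,\ H^0_*(z)-y\Big).
$$

This family is determined by the conditioning. By Section 2.2, its Jacobians have norm and Lipschitz constant at most $\Lambda_1$. The remaining perturbations form a Gaussian affine map of level $\sigma$, and

$$
F^\sharp=(h,\ \Phi_0'/\sqrt2,\ G_*-x,\ H_*-y).
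$$

There are $k=p+m+m_*\le n$ equations.

Take the point satisfying (12) and (13), and let $x,y$ be the positive and negative parts of $\xi_*(\bar z)$. Then $\|F^\sharp(\bar z)\|<\tau_1$. Outside probability $1/\Lambda_1$, Proposition 3.5 gives a member of the family with a zero $z_0$ within $1/\Lambda_1$ of its center, and $s_k(\mathcal JF^\sharp(z_0))>\tau_1$. This point is feasible and has the stated regularity properties.

*Smoothing.* For the pair $(x,y)$ of that member, put

$$
r_\varepsilon=\tfrac12\Big(\sqrt{(x-y)^2+\varepsilon^2e}-|x-y|\Big),\qquad
w_\varepsilon(z)=\Big(0,\ \frac{\sqrt{\xi'(z)^2+\varepsilon^2e}-|\xi'(z)|}{\sqrt2},\ r_\varepsilon,\ r_\varepsilon\Big).
$$

The equation $F^\sharp(z)=w_\varepsilon(z)$ implies $h(z)=0$ and $\Phi_\varepsilon(z)=0$. By (2), $\|w_\varepsilon\|\le\sqrt m|\varepsilon|$.

Lemma 2.1 gives a right inverse $\zeta$ of $F^\sharp$ on $B(0,\tau_1^2/(4\Lambda_1))$, with $\zeta(0)=z_0$. If $\sqrt m|\varepsilon|<\tau_1^2/(4\Lambda_1)$, Brouwer's theorem gives a fixed point $u$ of $w_\varepsilon\circ\zeta$ with $\|u\|\le\sqrt m|\varepsilon|$. Then $z_\varepsilon=\zeta(u)$ belongs to $\mathcal F_\varepsilon$, lies within $2/\Lambda_1$ of $X$, and satisfies

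$$
\|z_\varepsilon-z_0\|\le2\sqrt m|\varepsilon|/\tau_1 .
$$

All thresholds used are at least an absolute power of $\delta/N$, and the excluded probabilities sum to at most $\delta$. ∎

The set $X$ must be fixed before the perturbation. A statement for all $X$ at once would bound the Hausdorff distance, and the following example excludes this.

**Proposition 4.3.** *Let $\mathcal K=\mathbb R^n_+$, $p=0$, $q=R=1$ and $\sigma=n^{-3}$, with*

$$
g^0=0,\qquad G_i^0(z)=1+2\sqrt n\,z_i,\qquad H_i^0(z)=1-2\sqrt n\,z_i .
$$

*Let $\varepsilon=2^{-n/2}$. There is $c>0$ such that, for large $n$ and with probability at least $c$, one of $\mathcal F_\varepsilon,\mathcal F_0$ contains a point at distance at least $c/\sqrt n$ from the other.*

*Proof.* With probability at least $1/2$, the perturbations of $G,H$ have coefficient norm $O(n^{-2})$. Condition on such perturbations.

For $s\in\{0,\varepsilon\}$, the equation $\Phi_s=0$ means that $\xi_i=w_i\sqrt{S_i^2-s^2}$ for some $w\in\{\pm1\}^n$. Solving for the term $4\sqrt n\,z_i$ of $\xi_i$ gives a contraction of $B_2$ into $B_1$ with constant $O(n^{-2})$. Its fixed points $z_w(s)$ satisfy

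$$
\|z_w(0)-w/(2\sqrt n)\|=O(n^{-2}),\qquad \|z_w(\varepsilon)-z_w(0)\|\asymp\varepsilon^2 .
$$

Let $\mathcal A_w$ be the event that $g$ has opposite signs at $z_w(0)$ and $z_w(\varepsilon)$. The coefficient vector of $g$ is isotropic. So $\mathbb P(\mathcal A_w)$ is $1/\pi$ times the angle between $(z_w(0),1)$ and $(z_w(\varepsilon),1)$, which is $\asymp\varepsilon^2$.

Let $w\ne w'$ have Hamming distance $d$. Project the coefficient vector onto a four-dimensional space containing the four vectors associated with $w$ and $w'$, and normalize it. On $\mathcal A_w\cap\mathcal A_{w'}$, its inner products with $(z_w(0),1)$ and $(z_{w'}(0),1)$ are $O(\varepsilon^2)$. The sine of the angle between these two vectors is $\asymp\sqrt{d/n}$. A uniform point of $S^3$ projects to a uniform point of a disc, so

$$
\mathbb P(\mathcal A_w\cap\mathcal A_{w'})=O\big(\varepsilon^4\sqrt{n/d}\big).
$$

The average of $\sqrt{n/d}$ over $w'\ne w$ is bounded. Hence $Z=\sum_w\mathbf 1_{\mathcal A_w}$ has $\mathbb EZ\asymp1$ and $\mathbb EZ^2=O(1)$, and $\mathbb P(Z>0)$ is bounded below. On $\mathcal A_w$, exactly one of $z_w(0),z_w(\varepsilon)$ satisfies $g\le0$. All points belonging to other sign vectors are at distance at least $c/\sqrt n$ from it. ∎

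### 4.2. Convergence of the optimal value and the solution mapping

For $\tau=(\delta/N)^C$, let $Q=\{z\in B_R:\operatorname{res}(z)<\tau\}$. We use the following form of the compactness assumption of [16]:

$$
\mathcal F_\varepsilon\subset B_R\quad\text{for all }|\varepsilon|\le\tau^2. \tag{14}
$$

By Markov's inequality, it holds with probability at least $1-\delta$ if one component of $g^0$ is $8\sqrt n\,\delta^{-1}(\|z\|^2-R^2/4)$.

**Theorem 4.4.** *Let Assumption 4.1 hold, let $0<\delta<1$, and put $\tau=(\delta/N)^C$. Outside an event of probability $\delta$, condition (14) implies the following. Either $Q$ and all $\mathcal F_\varepsilon$ with $|\varepsilon|\le\tau^2$ are empty, or none of them is. In the latter case, for all $|\varepsilon|\le\tau^2$,*

$$
\inf_Qf\le\kappa(\varepsilon)\le\inf_Qf+\delta,\qquad\text{and hence}\qquad|\kappa(\varepsilon)-\kappa(0)|\le\delta .
$$

*Proof.* By (2) and (14), $\mathcal F_\varepsilon\subset Q$. This gives the lower bound and settles the case $Q=\emptyset$.

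Consider the sets

$$
X_j=\{z\in B_R:\ f(z)<\min_{B_R}f+j\delta/2\},\qquad j=1,2,\dots
$$

At most $6N^2/\delta$ of them are needed to reach $B_R$. Apply Theorem 4.2 to each of these, with $\delta^2/(8N^2)$ in place of $\delta$.

If $Q\ne\emptyset$, let $j$ be the least index with $Q\cap X_j\ne\emptyset$. Then $\inf_Qf\ge\min_{B_R}f+(j-1)\delta/2$. The points $z_\varepsilon$ obtained for $X_j$ satisfy $f(z_\varepsilon)\le\min_{B_R}f+(j+1)\delta/2$. ∎

The same estimate holds for every approximation of SCMPCC whose feasible set lies between $\mathcal F_0$ and $Q$.

To treat minimizers, we add the isolation argument of [10, 2] in a continuous form.

**Theorem 4.5.** *In the setting of Theorem 4.4, replace $f(z)$ by $f(z)+\langle c,z\rangle$, where $c\sim N(0,\sigma^2I)$ is independent of the other perturbations. Outside an event of probability $\delta$, condition (14) implies that every global minimizer of $P_\varepsilon$, $|\varepsilon|\le\tau^2$, is within distance $\delta$ of every global minimizer of $P_0$.*

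*Proof.* Outside probability $\delta/3$, we have $\|c\|\le3N/\delta$. Condition on such a $c$. Apply Theorem 4.4 with Lipschitz bound $L+3N/\delta$ and with

$$
\gamma=\frac{\sigma\delta^3}{48Rn^2}
$$

in place of $\delta$. Its proof works for every smaller threshold, so we may use $\tau=(\delta/N)^C$ with a larger $C$. Then $Q$ does not depend on $c$. Outside probability $\gamma\le\delta/3$, all the minimizers in question are $\gamma$-optimal on $Q$.

Now condition on a nonempty $Q$ and on all entries of $c$ except $c_j$. Let $Z_s$ be the set of $j$-th coordinates of the $\gamma$-optimal points when $c_j=s$. Adding two optimality inequalities gives

$$
(s'-s)(x'-x)\le2\gamma\qquad(x\in Z_s,\ x'\in Z_{s'}).
$$

Put $d=\delta/\sqrt n$. If $\operatorname{diam}Z_s>d$ and $s'\ge s+4\gamma/d$, then $\sup Z_{s'}<\sup Z_s-d/2$. Hence a $4\gamma/d$-separated set of parameters with $\operatorname{diam}Z_s>d$ has at most $4R/d+1$ elements.

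These parameters therefore have measure at most $40R\gamma/d^2$, and probability at most $16R\gamma/(\sigma d^2)$. Summing over $j$ gives $\delta/3$. Outside this event, the set of $\gamma$-optimal points has diameter at most $\delta$. ∎

## 5. Conclusion

For products of half-lines and second-order cones, under Assumption 4.1 and the compactness condition (14), a small Gaussian affine perturbation replaces the constraint qualification in the global analysis of smoothing. An inverse polynomial parameter then determines the optimal value to within $\delta$, and also the minimizers if the objective is perturbed. This holds although the feasible sets may still be far apart at an exponentially small parameter. It is a statement about precision, and gives no bound on the cost of solving $P_\varepsilon$ globally.

Two questions remain open. The first is whether the term $m_*$ can be removed from Assumption 4.1(c), in particular for semidefinite cones. Lemma 3.2 holds in every rank, but Theorem 3.3 uses the linear map $\mathcal R$, which is special to rank two. The second concerns bilevel programs, such as those with a robust lower level [1]. Our perturbation acts on their complementarity reformulation and need not preserve its KKT structure, so a structure-preserving version would require further work.

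## References

[1] A. Ben-Tal and A. Nemirovski, Robust optimization – methodology and applications, *Math. Program.*, 92 (2002), 453–480.

[2] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.*, 35 (2006), 855–881.

[3] D. Bienstock, A. Del Pia and R. Hildebrand, Complexity, exactness, and rationality in polynomial optimization, arXiv:2011.08347.

[4] G. Bouza and G. Still, Mathematical programs with complementarity constraints: Convergence properties of a smoothing method, *Math. Oper. Res.*, 32 (2007), 467–483.

[5] P. Bürgisser, F. Cucker and M. Lotz, The probability that a small perturbation of a numerical analysis problem is difficult, arXiv:math/0610270.

[6] J. Dunagan, D. A. Spielman and S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Math. Program.*, 126 (2011), 315–350.

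[7] J. Erickson, I. van der Hoog and T. Miltzow, Smoothing the gap between NP and ER, arXiv:1912.02278.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[9] R. Kaufman, On Hausdorff dimension of projections, *Mathematika*, 15 (1968), 153–155.

[10] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, 7 (1987), 105–113.

[11] S. Scholtes and M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, *Math. Oper. Res.*, 26 (2001), 851–863.

[12] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM*, 51 (2004), 385–463.

[13] T. Yan and M. Fukushima, Smoothing method for mathematical programs with symmetric cone complementarity constraints, *Optimization*, 60 (2011), 113–128.

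[14] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, 264 (1983), 495–515.

[15] Y. Zhang, L. Zhang and J. Wu, Convergence properties of a smoothing approach for mathematical programs with second-order cone complementarity constraints, *Set-Valued Var. Anal.*, 19 (2011), 609–646.

[16] Y. Zhang, L. Zhang and J. Wu, On the convergence properties of a smoothing approach for mathematical programs with symmetric cone complementarity constraints, *J. Ind. Manag. Optim.*, 14 (2018).
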